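# Checking the Unconscious Contrastive Learner Is Cheaper than Correcting It

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive encoders trained on $(A,B)$ pairs and $(B,C)$ pairs are routinely used to compare $A$ with $C$, even when no $(A,C)$ pairs are available to show whether the comparison works. We ask how much data it takes to find out, and how much it takes to do better. For exact, normalized encoders at inverse temperature $\beta$, with $A$ and $C$ independent given $B$, we answer both questions up to constant factors. Estimating the retrieval accuracy of direct comparison takes $\Theta(e^{\sqrt3\beta/4})$ samples in the worst case. Reaching near-optimal accuracy takes $\Theta(e^{\sqrt2\beta})$ samples, a rate attained by the LogSumExp method of Che and Eysenbach. Estimating how far direct comparison is from optimal also has exponent $\sqrt2$. For uniformly distributed representations, we find the exact number of samples, on the exponential scale, that checking requires, and the exact trade-off between Monte Carlo samples and retrieval candidates.

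## 1 Introduction

Much of the value of a shared embedding space lies in comparisons that were never trained. If audio and images have each been aligned with text, one can retrieve images from audio by an inner product. Che and Eysenbach (2025) justify this *direct comparison* with their "Law" of the unconscious contrastive learner. Under three assumptions, the correct probability ratio is an increasing function of the inner product. For data that violate their uniformity assumption, they propose LogSumExp (LSE), which averages over samples of the bridge modality.

Their experiments use up to 500,000 bridge samples, and they close by calling for a test that helps users choose between the two methods. This raises a question about cost. *Can a user learn whether direct comparison works with less data than it would take to replace it?*

Our analysis rests on two ideas. The *first* is that $N$ pairs from each dataset can be combined into $N^2$ weighted triples, which serve as a test set. The *second* is that a contrastive model can express high mutual information only through small angles. Because one bridge representation takes part in both comparisons, Euclidean geometry limits how hard an instance can be.

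Our main contribution, Theorem 1, gives the following worst-case sample sizes.

| Task | Samples |
|---|---|
| Estimate the accuracy of direct comparison | $\Theta(e^{\sqrt3\beta/4})$ |
| Estimate the accuracy of an arbitrary given score | $\Theta(e^{\beta/2})$ |
| Retrieve near-optimally, by LSE or any other method | $\Theta(e^{\sqrt2\beta})$ |
| Estimate the gap between direct comparison and the optimum | $e^{(\sqrt2+o(1))\beta}$ |

In the worst case, checking costs less than the cube root of correcting. The *first part* of the paper proves these bounds. The *second part* computes the corresponding costs in the uniform model, where the "Law" holds.

## 2 Related Work

Alignment through a bridge modality underlies ImageBind (Girdhar et al., 2023) and LanguageBind (Zhu et al., 2023). We take the model and the LSE method from Che and Eysenbach (2025, arXiv:2501.11326), who give no finite-sample bounds.

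The closest finite-sample results concern prediction through a second view. Tosh, Krishnamurthy and Hsu (2021) analyze sampled landmarks. Mehta and Harchaoui (2025, arXiv:2507.09128) give zero-shot prediction rates under kernel regularity conditions. Oko, Lin, Cai and Mei (2025, arXiv:2501.04641) bound the error of a log-sum-exp classifier, with a constant polynomial in a uniform bound on the density ratio. At inverse temperature $\beta$, such a constant is $e^{O(\beta)}$. We know of no earlier sharp exponent for these problems, and no earlier sample complexity for evaluating a comparison of unpaired modalities.

We borrow several tools. Lemma 1 localizes the familiar identity between symmetrized KL information and a covariance (compare Aminian et al., 2021). Our upper bounds use two-sample U-statistics, also called product-form estimators (Kuntz, Crucinio and Johansen, 2022), along with bridge sampling (Bennett, 1976; Meng and Wong, 1996) and the truncation argument of Chatterjee and Diaconis (2018). Our lower bounds use birthday arguments, moment matching (Raskhodnikova et al., 2009), and the polynomial dependence on multiplicity from the collision problem (Aaronson and Shi, 2004). Theorem 2 is related in spirit to the hardness of conditional independence testing (Shah and Peters, 2020). Theorem 3 uses random energy model calculations (Derrida, 1981), as do Lucibello and Mézard (arXiv:2304.14964) for associative memories.

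## 3 Preliminaries

### 3.1 Key assumptions

We identify examples with their representations, which are unit vectors $a,b,c\in\mathbb R^d$. The following are the assumptions of Che and Eysenbach, with the temperature made explicit.

**Assumption 1.** The vectors $a$ and $c$ are independent given $b$.

**Assumption 2.** For constants $Z_1,Z_2$,
$$r_1(a,b):=\frac{p(a,b)}{p(a)p(b)}=\frac{e^{\beta a^\top b}}{Z_1},\qquad r_2(b,c):=\frac{p(b,c)}{p(b)p(c)}=\frac{e^{\beta b^\top c}}{Z_2}.$$

**Assumption 3.** All three marginals are uniform on the sphere.

A *$\beta$-model* is a law satisfying Assumptions 1 and 2. We use Assumption 3 only in Section 7. In a $\beta$-model,
$$r(a,c):=\frac{p(a,c)}{p(a)p(c)}=\mathbb E_{b\sim p(b)}[r_1r_2],\qquad r_3(a,b,c):=\frac{p(b\mid a,c)}{p(b)}=\frac{r_1r_2}{r}.$$

### 3.2 Problem statement

A query $a$ comes with $K$ candidates in random order: its match $c$, and $K-1$ independent distractors drawn from $p(c)$. A score $h(a,c)$ selects the highest-scoring candidate $c_{\hat\jmath}$, breaking ties uniformly. Its probability of success is
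$$\operatorname{acc}(h)=\tfrac1K\,\mathbb E_\otimes\, r(a,c_{\hat\jmath}),\tag{1}$$
where $\mathbb E_\otimes$ draws all variables independently from their marginals. The optimal accuracy is therefore $\operatorname{acc}^*=\operatorname{acc}(r)$. The two scores of interest are
$$h_{\rm dir}(a,c)=a^\top c,\qquad h_{\rm LSE}(a,c)=\log\sum_{i=1}^Ne^{\beta(a+c)^\top b_i},\quad b_i\sim p(b)\text{ independently}.$$

A user receives $N$ pairs from $p(a,b)$ and $N$ pairs from $p(b,c)$, all independent. The user knows $\beta$, but not the marginals or $Z_1,Z_2$. Let $N_{\rm dir}$ be the least $N$ for which some procedure estimates $\operatorname{acc}(h_{\rm dir})$ with mean absolute error at most $\varepsilon$, in every $\beta$-model of every dimension. Define in the same way:

- $N_{\rm score}$, for estimating $\operatorname{acc}(h)$ for an arbitrary given $h$;
- $N_{\rm gap}$, for estimating $\operatorname{acc}^*-\operatorname{acc}(h_{\rm dir})$;
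- $N_{\rm learn}$, for producing a score $\hat h$ with $\mathbb E\operatorname{acc}(\hat h)\ge\operatorname{acc}^*-\varepsilon$.

**Theorem 1.** *Fix $K\ge2$ and $0<\varepsilon<1/40$. As $\beta\to\infty$,*
$$N_{\rm dir}=\Theta(e^{\sqrt3\beta/4}),\qquad N_{\rm score}=\Theta(e^{\beta/2}),\qquad N_{\rm learn}=\Theta(e^{\sqrt2\beta}),$$
$$e^{\sqrt2\beta-O(\sqrt\beta)}\le N_{\rm gap}\le O(e^{\sqrt2\beta}).$$
*The implied constants depend only on $K$ and $\varepsilon$. The lower bounds hold in dimension $O(\beta^3)$.*

Sections 4 and 5 prove the upper bounds, and Section 6 proves the lower bounds.

## 4 Bounding Information with Geometry

### 4.1 Large ratios require large covariances

For a law $Q$, write $\operatorname{Cov}_Q(x,y)=\mathbb E_Q[x^\top y]-(\mathbb E_Qx)^\top(\mathbb E_Qy)$.

**Lemma 1.** *Let unit vectors $(x,y)\sim P$ have density ratio $\varrho=e^{\beta x^\top y+g(y)}$ with respect to the product of their marginals, where $g$ is bounded. If a law $Q$ satisfies $Q\le P/\delta$, then*
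$$\mathbb E_Q\log\varrho\le\beta\operatorname{Cov}_Q(x,y)+\log(1/\delta).$$

We will take $Q$ to be the model conditioned on an event of probability $\delta$. This turns an inequality between covariances into a tail bound. For example, covariances of unit vectors are at most one, so for every $\lambda\ge1$,
$$\Pr[r_1>\lambda e^\beta]\le1/\lambda.\tag{2}$$

*Proof.* The term $g(y)$ has the same mean under $Q$ and under $Q_x\otimes Q_y$. Hence
$$\mathbb E_Q\log\varrho=\beta\operatorname{Cov}_Q(x,y)+\mathbb E_{Q_x\otimes Q_y}\log\varrho.$$
By Jensen's inequality and $Q_y\le P_y/\delta$, the last term is at most $\log(\delta^{-1}\mathbb E_{Q_x\otimes P_y}\varrho)=\log(1/\delta)$. ∎

### 4.2 Three angles of thirty degrees

If $a$ and $c$ each lie within angle $\alpha$ of $b$, then they lie within $2\alpha$ of each other. A distractor orthogonal to $b$ lies at least $90^\circ-\alpha$ from $a$. So the match wins whenever $\alpha<30^\circ$. Actual distractors need not be orthogonal to $b$, but the argument becomes exact in a space of random vectors.

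**Lemma 2.** *For every fixed unit vector $w$ and every $\lambda\ge1$,*
$$\Pr\big[\min(r_1,r_2)>\lambda e^{\sqrt3\beta/2}\ \text{ and }\ a^\top w\ge a^\top c\big]\le1/\lambda.$$

Triples with two large ratios are the most expensive to simulate. The lemma says that direct comparison rarely fails on them, so a test can ignore them.

*Proof.* Suppose the event has probability greater than $1/\lambda$, and let $Q$ be the law conditioned on it. By Lemma 1, both $\operatorname{Cov}_Q(a,b)$ and $\operatorname{Cov}_Q(b,c)$ exceed $\sqrt3/2$.

Work in the Hilbert space $L^2(Q;\mathbb R^d)$, where $a,c,w$ are unit vectors. Let $u$ be the normalization of $b-\mathbb E_Qb$, whose norm lies in $(0,1]$. Then $\angle(a,u)<30^\circ$ and $\angle(c,u)<30^\circ$. Since $w$ is constant and $u$ has mean zero, $\angle(w,u)=90^\circ$. The triangle inequality for angles gives
$$\angle(a,c)<60^\circ<\angle(a,w).$$
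This contradicts $\mathbb E_Q[a^\top w]\ge\mathbb E_Q[a^\top c]$. ∎

### 4.3 Two modalities share one unit vector

Bounding the two links separately suggests that $r_3$ could typically be as large as $e^{2\beta}$. The shared encoder rules this out.

**Lemma 3.** *For every $\lambda\ge1$, we have $\Pr[r_3>\lambda^2e^{\sqrt2\beta}]\le1/\lambda$.*

*Proof.* Let the event have probability $\delta>0$, and probability $\delta_a$ given $a$. Let $Q$ be the law conditioned on it, and put $m=\mathbb E_Q[b\mid a]$. Norms are taken in $L^2(Q)$. By Lemma 1 and Cauchy–Schwarz,
$$\mathbb E_Q\log r_1\le\beta\operatorname{Cov}_Q(a,m)+\log(1/\delta)\le\beta\|m\|+\log(1/\delta).$$
Given $a$, the pair $(b,c)$ has density ratio $p(c\mid b)/p(c\mid a)=r_2/r$. Apply Lemma 1 conditionally on $a$ and average:
$$\mathbb E_Q\log\frac{r_2}{r}\le\beta\,\mathbb E_Q[(b-m)^\top c]+\mathbb E_Q\log\frac1{\delta_a}\le\beta\|b-m\|+\log\frac1\delta.$$
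The last step uses Jensen's inequality and $\mathbb E_Q[1/\delta_a]\le1/\delta$.

Since $\|m\|^2+\|b-m\|^2=1$, the two norms sum to at most $\sqrt2$. Adding the inequalities gives $\mathbb E_Q\log r_3\le\sqrt2\beta+2\log(1/\delta)$. Hence $\lambda\le1/\delta$. ∎

## 5 Algorithms for Checking and Correcting

### 5.1 Measuring accuracy without paired examples

We use the standard variance bound for two-sample averages. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent i.i.d. samples, and let $H\ge0$ have mean $\mu$. Only terms sharing an index are correlated, so
$$\operatorname{Var}\Big[\frac1{mn}\sum_{i,j}H(X_i,Y_j)\Big]\le\mu\Big(\frac{\sup H}{mn}+\frac{\sup\mathbb E[H\mid X]}m+\frac{\sup\mathbb E[H\mid Y]}n\Big).\tag{3}$$

**Lemma 4.** *Let $T\ge1$ and $0<\eta<1/10$. For any score $h$, one can estimate $\operatorname{acc}(h)$ from $O(K\eta^{-6}\sqrt T)$ pairs, with mean absolute error at most*
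$$O(\eta)+\Pr[h\text{ errs and }\min(r_1,r_2)>T].$$

The cost is thus at most of the order of the square root of the typical ratio on the *weaker* link.

*Proof.* Appendix A uses $O(\eta^{-6}\sqrt T)$ pairs to find, for $k=1,2$, a set $L_k$ of pairs and a number $\hat Z_k$. With probability $1-O(\eta)$,
$$r_k\le4T\text{ on }L_k,\qquad \Pr[\{r_k\le T\}\setminus L_k]\le\eta,\qquad L_k=\emptyset\ \text{ or }\ |\hat Z_k/Z_k-1|\le3\eta.\tag{4}$$
Condition on (4), and use fresh data from here on.

Let $X=(a,b)$ come from the first dataset. Let $Y$ consist of a pair $(b',c)$ and $K-1$ distractors from the second. Let $\ell\in[0,1]$ be the probability, over ties, that $h$ fails to select $c$ for the query $a$. Define
$$H=\ell\cdot\Big(r_2(b,c)\,\mathbf 1\{(b,c)\in L_2\}+r_1(a,b')\,\mathbf 1\{(a,b')\in L_1,\ (b',c)\notin L_2\}\Big).$$
Assumption 1 gives $p(a,b,c)=p(a,b)p(c)r_2=p(a)p(b,c)r_1$. Therefore
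$$\mathbb EH=\Pr[h\text{ errs, and }(a,b)\in L_1\text{ or }(b,c)\in L_2].$$
This differs from $1-\operatorname{acc}(h)$ by at most $2\eta+\Pr[h\text{ errs and }\min(r_1,r_2)>T]$.

We have $H\le8T$, and both conditional means of $H$ are at most $2$. By (3), the average over $n\times n$ combinations has variance at most $8T/n^2+4/n$. This is $O(\eta^2)$ for $n=\lceil\eta^{-2}\sqrt T\rceil$. Using $\hat Z_k$ in place of $Z_k$ multiplies each nonzero term by $1+O(\eta)$. We output one minus the resulting average, clipped to $[0,1]$. ∎

Take $\eta$ to be a small multiple of $\varepsilon$. For an arbitrary score, choose $T=e^\beta/\eta$ and apply (2). This gives $N_{\rm score}=O(e^{\beta/2})$.

Direct comparison errs only if some distractor $w$ has $a^\top w\ge a^\top c$. Choose $T=(K/\eta)e^{\sqrt3\beta/2}$ and apply Lemma 2 to each distractor, which is independent of $(a,b,c)$. This gives $N_{\rm dir}=O(e^{\sqrt3\beta/4})$.

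### 5.2 The number of samples for LogSumExp

**Lemma 5.** *In every $\beta$-model, for every $K$ and every $T>0$,*
$$\operatorname{acc}^*-\mathbb E\operatorname{acc}(h_{\rm LSE})\le\sqrt{T/N}+2\Pr[r_3>T].$$
*In particular, the left side is at most $3(e^{\sqrt2\beta}/N)^{1/4}$.*

The second bound involves neither the dimension nor the number of candidates.

*Proof.* LSE ranks candidates by $\hat r=N^{-1}\sum_ir_1(a,b_i)r_2(b_i,c)$. The candidate maximizing $\hat r$ has an $r$-value within $\sum_j|\hat r-r|(a,c_j)$ of the maximum. By (1), the loss in accuracy is at most $\mathbb E_\otimes|\hat r-r|=\mathbb E_{p(a,c)}|\hat r/r-1|$.

For fixed $(a,c)$, the ratio $\hat r/r$ averages $N$ independent copies of $r_3$, each of mean one. Split each copy according to whether $r_3\le T$. The small part has second moment at most $T$. The large part has mean $\Pr[r_3>T\mid a,c]$. This gives the first bound.

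The second bound is trivial for $N<e^{\sqrt2\beta}$. Otherwise take $T=\lambda^2e^{\sqrt2\beta}$ with $\lambda=(N/e^{\sqrt2\beta})^{1/4}$, and apply Lemma 3. ∎

Thus $N_{\rm learn}=O(e^{\sqrt2\beta})$. To estimate the gap, build $h_{\rm LSE}$ from half of the data, and estimate both accuracies from the other half. This gives $N_{\rm gap}=O(e^{\sqrt2\beta})$.

## 6 Matching Lower Bounds

Both constructions store an index in a representation. Fix a small constant $\eta$ and a large $\theta\le\beta$. Let $G$ be a vector space over $\mathbb F_2$ of size $q\in(\eta e^\theta/2,\eta e^\theta]$. Choose independent uniform $\xi_1,\dots,\xi_{d_0}\in G$, and set
$$\chi(z)=d_0^{-1/2}\big((-1)^{\xi_j\cdot z}\big)_{j\le d_0}.$$
Then $\chi(z)^\top\chi(z')$ is a function $\kappa(z+z')$, with $\kappa(0)=1$. By Hoeffding's inequality and a union bound, some choice with $d_0=O(\beta^3)$ has $|\kappa(z)|\le1/\beta$ for all $z\ne0$. Fix it, and define the channel
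$$W(z'\mid z)=\frac{e^{\theta\kappa(z+z')}}{qZ},\qquad Z=\frac1q\sum_ze^{\theta\kappa(z)}\in[1,3/\eta].$$
This channel preserves the uniform law. It changes its input with probability at most $eq/e^\theta\le3\eta$.

### 6.1 Estimating accuracy

We realize the three angles of Section 4.2. Take $\eta=10^{-3}$, and put
$$\gamma=\beta^{-1/2},\qquad x=\tfrac12+\tfrac{81}\beta,\qquad\theta=\beta\sqrt{(1-\gamma^2)(1-x^2)},\qquad y=\gamma\log Z.$$
Then $q=\Theta(e^{\sqrt3\beta/2})$ and $y^2\le81/\beta$. Add two orthonormal directions $e_0,e_1$. Given signs $(\sigma_z)_{z\in G}$ and a sign $\tau$, define
$$a_z=\sqrt{1-x^2}\,\chi(z)+x\sigma_ze_0,\qquad c_z=\sqrt{1-x^2}\,\chi(z)+x\tau\sigma_ze_0,$$
$$b_z=\sqrt{1-\gamma^2}\,\chi(z)+\gamma e_1,\qquad w_\pm=\pm\sqrt{1-y^2}\,e_0+ye_1.$$
We call $w_\pm$ the *hubs*.

Draw $z$ uniformly, and draw $z',z''$ independently from $W(\cdot\mid z)$. Set $b=b_z$ and $a=a_{z'}$. With probability $1/2$ set $c=c_{z''}$, and otherwise let $c$ be an independent uniform hub. This is a $\beta$-model with $Z_1=Z_2=Z$. Indeed, indexed points have ratio $qW=e^{\theta\kappa}/Z$, and hubs have ratio $1=e^{\beta\gamma y}/Z$.

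**The sign $\tau$ changes the accuracy.** For the query $a_z$, the two hubs score $\pm x\sqrt{1-y^2}=\pm\frac12+o(1)$. Call the positive one *near* and the other *far*. Every $c_u$ with $u\ne z$ scores at most $\frac14+o(1)$ in absolute value. The point $c_z$ scores $1$ if $\tau=1$. If $\tau=-1$, it scores $1-2x^2=\frac12-o(1)$, and
$$1-2x^2\le\tfrac12-\tfrac{162}\beta<x\sqrt{1-y^2}.$$
For large $\beta$ and $\tau=1$, the ranking is therefore $c_z$, the near hub, the other indexed points, and the far hub. For $\tau=-1$, the first two change places.

Channel errors and distractors with index $z$ together have probability at most $6\eta+K/q$. Ignoring them, a match that is a hub wins with a probability depending only on $K$. A match $c_z$ wins with probability $1$ if $\tau=1$, and $(3/4)^{K-1}$ if $\tau=-1$. So, whatever the signs $\sigma$, the accuracies for the two values of $\tau$ are separated by at least
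$$\tfrac18-12\eta-2K/q>\tfrac1{10}.$$

**The data do not reveal $\tau$.** Choose the signs $\sigma_z$ independently and uniformly. The law of the sampled indices and hubs does not depend on $\sigma$ or $\tau$. With probability at least $1-N^2/q$, no sampled $a$ shares its index with a sampled $c$. On that event, the observed signs have the same law for both values of $\tau$.

If $N^2\le q/2$, the two laws of the data are thus within total variation $1/2$. By Le Cam's two-point argument, every estimator has mean error at least $\frac1{10}\cdot\frac12\cdot\frac12=\frac1{40}$ on some model. Hence $N_{\rm dir}=\Omega(e^{\sqrt3\beta/4})$.

**Arbitrary scores.** Repeat the construction with $x=\gamma$, so that $\theta=\beta-1$ and $q=\Theta(e^\beta)$. Let $h$ move each indexed point to the position it would have for $x=\frac12+\frac{81}\beta$, and then take the inner product. A point determines its own index and sign, so $h$ does not depend on $\sigma$ or $\tau$. Both arguments above apply unchanged, and give $N_{\rm score}=\Omega(e^{\beta/2})$.

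### 6.2 Reaching or estimating the optimum

Let $M$ be a power of two, sufficiently large in terms of $K$. Take $\eta=1/M$ and $\theta=\beta/\sqrt2$. Let $\nu$ be a law on $G^2$ with uniform marginals. Draw $(u,v)\sim\nu$, pass its coordinates independently through $W$ to obtain $(u',v')$, and set
$$b=\tfrac1{\sqrt2}(\chi(u),\chi(v)),\qquad a=(\chi(u'),0),\qquad c=(0,\chi(v')).$$
This is a $\beta$-model with $\operatorname{acc}(h_{\rm dir})=1/K$. Both datasets can be simulated from $2N$ draws from $\nu$.

For an integer $D$ chosen below, fix a subgroup of $G$ of order $k=M^D$. Products of its cosets divide $G^2$ into $n=(q/k)^2$ *blocks*. The value of $u+v$ divides each block into $k$ *diagonals*. Give each block a sparsity $t\in\{1,M,\dots,M^D\}$. Independently for each block, let $\nu$ spread mass $1/n$ evenly over a uniformly random set of $k/t$ diagonals. The marginals of $\nu$ are then uniform.

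If every block has $t\ge M$, then each $u$ has at most $q/M$ partners in the support of $\nu$. Selecting a partner of the query shows that
$$\operatorname{acc}^*\ge1-(6+K)/M.\tag{5}$$

**Learning.** Take $D=1$ and $t=M$ everywhere. With probability at least $1-2N/n$, the test pair lies in a block missed by the data. Given the data and such a block, the pair is uniform on the block. The test block is uniform and independent of the data. So, jointly with the data, $(u',v')$ is within total variation $2N/n+6/M$ of an independent uniform pair.

Every learned score thus has mean accuracy at most $1/K+2N/n+6/M$. Comparing with (5) gives $N_{\rm learn}\ge n/8=\Omega(e^{\sqrt2\beta})$.

**The gap.** Take $D=\lceil\sqrt\beta\rceil$, and expand
$$\prod_{i=0}^{D-1}(1-s/M^i)=\sum_{j=0}^D(-1)^j\omega_js^j.$$
Here $\omega_j>0$, $\omega_0=1$ and $\sum_j\omega_j\le2e^{2/M}$. Let $\pi_0$ give $t=M^j$ probability proportional to $\omega_j$ for even $j$, and let $\pi_1$ do the same for odd $j$. Substituting $s=1$ shows that their normalizers agree. Substituting $s=M^i$ then shows that their moments agree up to degree $D-1$.

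Draw the sparsities independently, either all from $\pi_0$ or all from $\pi_1$. Under $\pi_1$, (5) shows that the gap is at least $\frac12-(6+K)/M$. Under $\pi_0$, each block is uniform with probability at least $1-2/M$. The law of $(u',v')$ is then on average within $8/M$ of uniform, so the mean gap is at most $8/M$.

Consider $m$ draws within a block. A given sequence of diagonals with $j\ge1$ distinct values has probability
$$\Big(\frac tk\Big)^m\prod_{i=0}^{j-1}\frac{k/t-i}{k-i},$$
which is a polynomial in $t$ of degree at most $m-1$. Positions within diagonals are uniform. The data therefore have the same law under both priors, unless some block receives more than $D$ draws.

That event has probability at most $n(2N/n)^{D+1}$, which is at most $1/n$ whenever
$$2N\le n^{1-2/(D+1)}=e^{\sqrt2\beta-O(\sqrt\beta)}.$$
For such $N$, an estimator clipped to $[0,1]$ has nearly the same mean under both priors. It cannot have error below $1/40$ under both. This completes the proof of Theorem 1. ∎

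## 7 The Costs When the "Law" Holds

Exponential costs also arise under Assumption 3. Fix $\rho\in(0,1)$, and let $U_\rho$ be the model with uniform marginals and
$$\beta=\beta_\rho:=\frac{d\rho}{1-\rho^2}.$$
Write $J(x)=-\frac12\log(1-x^2)$. All limits in this section are as $d\to\infty$.

A coordinate of a uniform unit vector $b$ has density proportional to $(1-x^2)^{(d-3)/2}$. For a fixed unit vector $u$ and $x\in(0,1)$, Laplace's method gives
$$\Pr[u^\top b\ge x]=e^{-dJ(x)+o(d)},\qquad\mathbb Ee^{\beta_xu^\top b}=e^{\beta_xx-dJ(x)+o(d)}.\tag{6}$$
Under $U_\rho$, it also shows that $a^\top b$ and $b^\top c$ tend to $\rho$ in probability, so $d^{-1}\log r_k\to J(\rho)$ for $k=1,2$. The components of $a$ and $c$ orthogonal to $b$ have independent uniform directions, so $a^\top c\to\rho^2$.

### 7.1 Data that only look uniform

Fix $K\ge2$ and $\rho<1/\sqrt2$. An *impostor for $N$ samples* is a sequence of random laws, indexed by $d$, with three properties. Probabilities include the draw of the law.

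1. Assumption 1 holds. Assumption 2 holds at $\beta_\rho$ up to an error that tends to zero in probability, measured in $L^1$ of the product of the marginals.
2. The law of the two datasets is within total variation $o(1)$ of their law under $U_\rho$.
3. Direct comparison ranks the match last with probability $1-o(1)$.

**Theorem 2.** *Let $N=\lceil e^{dR}\rceil$. An impostor exists if $R<J(\rho)/2$, and none exists if $R>J(\rho)/2$.*

Che and Eysenbach support Assumption 3 with a test of uniformity. Below this threshold, an impostor passes every such test as often as $U_\rho$ does, up to $o(1)$.

*Proof.* Suppose $2R<J(\rho)-3\delta$ for some $\delta>0$. Put $n=\lceil e^{d(J(\rho)-3\delta)}\rceil$ and $\Lambda=e^{d\delta}$, and let $Z$ be the normalizer of $U_\rho$.

For each group $g=1,\dots,n$, independently draw $x_g$ from the law of $a^\top b$ under $U_\rho$. Set $m_g=\lceil e^{\beta x_g}/(Z\Lambda n)\rceil$, which tends to infinity in probability. Draw $m_g$ independent pairs $(a,b)$, uniformly subject to $a^\top b=x_g$. Complete each with the reflection $c=2x_gb-a$. The impostor selects a uniform group, and then a uniform triple in that group.

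All the vectors $b$ are distinct, so Assumption 1 holds. Consider the measure $e^{\beta a^\top b}p(a)p(b)/(Z\Lambda)$, built from the impostor's marginals. To a matched pair of probability $1/(nm_g)$, it assigns between $1-1/m_g$ and $1$ times that probability. Given the $x_g$, vectors from different triples are independent and uniform, so mismatched pairs receive expected total mass at most $1/\Lambda$. The same holds for $(b,c)$. This proves property 1.

With probability $1-O(N^2/n)$, the $2N$ observations come from distinct groups. They then have exactly the law they have under $U_\rho$, which proves property 2. The match scores $2x_g^2-1\to2\rho^2-1<0$, while distractor scores tend to zero. This proves property 3.

Now suppose $R>J(\rho)/2$. Run the procedure of Lemma 4 for $h_{\rm dir}$ with $1-\ell$ in place of $\ell$. Use a small fixed $\eta$ and $T=e^{dJ'}$, where $J(\rho)<J'<2R$. The clipped average of $H$ now estimates the probability of succeeding on a triple covered by $L_1$ or $L_2$. Under $U_\rho$, its mean is $1-O(\eta)-o(1)$.

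The analysis also applies to an impostor. Replacing each exponential weight by its minimum with the true ratio changes every average by $o(1)$ in $L^1$. It restores the bounds used in (3), and leaves a bias of $o(1)$. So on an impostor the clipped average has mean $O(\eta)+o(1)$. This contradicts property 2. ∎

### 7.2 Monte Carlo samples versus candidates

Put $t=\rho^2$ and $R^*=\operatorname{artanh}t$. Define the continuous function
$$\Phi(R)=\begin{cases}-\log(\cosh R-t\sinh R),&0<R\le R^*,\\ J(t),&R\ge R^*.\end{cases}$$

**Theorem 3.** *Under $U_\rho$, let $N=\lceil e^{dR}\rceil$ and $K=\lceil e^{dS}\rceil$, with $R,S>0$. The expected accuracy of LSE tends to one if $S<\Phi(R)$, and to zero if $S>\Phi(R)$.*

Direct comparison has threshold $J(t)$, so LSE catches up with it exactly at $R^*$. This is more than twice the threshold in Theorem 2. Since $\Phi(R)=tR+O(R^2)$, retrieval among $K$ candidates at small rates takes about $K^{1/t}$ bridge samples. This suggests why a short candidate list can require a very large Monte Carlo sample. The proof is in Appendix B.

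## 8 Conclusion

Direct comparison of unpaired modalities can be evaluated without any paired examples of them. In the worst case, this takes exponentially less data than replacing it or measuring its distance from the optimum. When it must be replaced, LogSumExp has the best possible worst-case sample complexity, up to a constant factor.

**Limitations.** Theorem 1 concerns exact, normalized encoders and unrestricted dimension. A particular dataset can be much easier, and Lemmas 4 and 5 then give bounds in terms of its own ratios. We have not optimized the dependence on $K$ and $\varepsilon$, and we determine $N_{\rm gap}$ only up to a factor $e^{O(\sqrt\beta)}$. We report no experiments.

## Appendix A. Unknown Normalizing Constants

We establish (4) for the first link. The second is identical. Write $Z=Z_1$ and $s=e^{\beta a^\top b}=Zr_1$.

Let $s_0$ be the smallest value of $s$ among $\lceil\eta^{-2}\rceil$ pairs, and let $F=\Pr[s\le s_0]$ for a fresh pair. By the quantile transform, $\Pr[s<s_0]\le U\le F$, where $U$ is the minimum of that many uniform variables. So with probability $1-O(\eta)$,
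$$\Pr[s<s_0]\le\eta,\qquad F\ge\eta^3.$$
Condition on such an $s_0$, and take three fresh batches of $n=\lceil\eta^{-6}\sqrt T\rceil$ pairs.

Let $\hat F$ be the frequency of $s\le s_0$ in the first batch. By Chebyshev's inequality, it has relative error at most $\eta$ with probability at least $1-\eta$. Let $\hat G$ be the average of $s\,\mathbf 1\{s\le s_0\}$ over all combinations of an $a$ from the second batch and a $b$ from the third. Then $\hat G/Z$ has mean $F$. By (3), its variance is at most $F\,(s_0/(Zn^2)+2/n)$.

Set $\hat Z=\hat G/\hat F$. Let $L=\{s\le2T\hat Z\}$ if $\hat F>0$ and $s_0\le2T\hat Z$, and let $L=\emptyset$ otherwise. In each of the following cases, the conclusions hold with probability $1-O(\eta)$.

- **Case $s_0/Z>4T/\eta$.** Markov's inequality gives $\hat Z\le2Z/\eta$, so $L$ is empty. The event $r_1\le T$ implies $s<s_0$, so it has probability at most $\eta$.
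- **Case $s_0/Z\le4T/\eta$.** Chebyshev's inequality shows that $\hat G$ has relative error at most $\eta$. Hence $|\hat Z/Z-1|\le3\eta$. If $s_0\le2T\hat Z$, then $\{r_1\le T\}\subseteq L\subseteq\{r_1\le4T\}$. Otherwise $s_0>TZ$, and again $\Pr[r_1\le T]\le\eta$.

In both cases (4) holds. ∎

## Appendix B. Proof of Theorem 3

Statements about random quantities hold with probability tending to one.

**The typical ratio.** We first show that $d^{-1}\log r\to J(t)$ under $U_\rho$. The ratio $r$ is proportional to $\mathbb E_be^{\beta(a+c)^\top b}$, so it increases with $a^\top c$. This is the "Law." Since $\mathbb E_\otimes r=1$, its value at any inner product is at most the reciprocal of the tail probability in (6). This gives the upper bound. For the lower bound, fix $\delta>0$. The event $\{a^\top c\ge t-o(1),\ r\le e^{d(J(t)-\delta)}\}$ has probability at most $e^{-d\delta+o(d)}$, again by (6).

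**Many samples.** By (6), direct comparison succeeds for $S<J(t)$ and fails for $S>J(t)$. It is optimal, so LSE also fails for $S>J(t)$. Moreover, $d^{-1}\log r_3\to2J(\rho)-J(t)=R^*$. By Lemma 5, LSE is asymptotically optimal when $R>R^*$.

**Few samples.** Suppose $R\le R^*$. Define $x\in(0,1)$ by $J(x)=R$, and put $y=x\sqrt{(1+t)/2}<x$. Direct calculation gives
$$y^2=\frac{(1+t)\tanh R}{1+\tanh R}\in[\tanh R,\,t],\qquad\Phi(R)=2J(y)-R\ge J(y^2).$$
The last inequality uses $2J(y)-J(y^2)=\operatorname{artanh}(y^2)$. Also, $\beta_x$ increases with $R$ and equals $\beta\sqrt{2+2t}$ at $R^*$.

Write $\Sigma(c')=\sum_ie^{\beta(a+c')^\top b_i}$. For the match, $\|a+c\|\to\sqrt{2+2t}$. By (6), some $b_i$ has cosine at least $x-o(1)$ with $a+c$. Hence $\Sigma(c)\ge e^{2\beta y-o(d)}$.

For a distractor $c'$, take $\alpha=\beta_y/\beta\le1$. Subadditivity of $z\mapsto z^\alpha$ and (6) give
$$\mathbb E\,\Sigma(c')^\alpha\le Ne^{2\beta_yy-2dJ(y)+o(d)}.$$
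By Markov's inequality, $\Sigma(c')$ reaches $e^{2\beta y-o(d)}$ with probability at most $e^{-d\Phi(R)+o(d)}$. A union bound proves success for $S<\Phi(R)$.

It remains to prove failure when $R<R^*$ and $S>\Phi(R)$. Condition on $(a,c)$, and take $\alpha=\beta_x/(\beta\|a+c\|)<1$. Subadditivity gives $\mathbb E\,\Sigma(c)^\alpha\le e^{\beta_xx+o(d)}$, and hence $\Sigma(c)\le e^{2\beta y+o(d)}$.

Choose $z>y$ close enough to $y$ that
$$J(z)<R,\qquad J(z^2)<S,\qquad2J(z)<R+S.$$
Fix $a$, and let $r_1',r_2',r'$ be the ratios of $U_z$. Define $H(b,c')=r_1'(a,b)\,r_2'(b,c')$ on the event that $a^\top b$ and $b^\top c'$ are $z+o(1)$ and $r'(a,c')\le e^{dJ(z^2)+o(d)}$. Set $H=0$ elsewhere. If these tolerances shrink slowly enough, the event has probability tending to one under $U_z$. So $H$ has mean tending to one under independent uniform $b,c'$. Furthermore,
$$H\le e^{2dJ(z)+o(d)},\qquad\mathbb E[H\mid b]\le e^{dJ(z)+o(d)},\qquad\mathbb E[H\mid c']\le e^{dJ(z^2)+o(d)}.$$
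By (3), the average of $H$ over all bridge samples and distractors tends to one. Some term is therefore positive. Its distractor has $\Sigma(c')\ge e^{2\beta z-o(d)}>\Sigma(c)$, so LSE fails. ∎
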